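# Asymptotically minimal Roesser representations of generic convolutional layers: a threshold at channel ratio four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-D convolutional layer with an $(r+1)\times(r+1)$ kernel and channel sizes $m\le p$ has a Roesser realization with $r(m+p)$ states, which is known to be generically minimal for $m=p$. For all channel sizes, we determine the minimal state dimension of almost every layer up to an error $O(p+r(mp)^{1/6})$. This error is of lower order when $p$ and $r\sqrt{m/p}$ are large. With complex state matrices, the dimension is $2r\sqrt{mp}$ for $p\le4m$ and $r(m+\sqrt{m^2+2mp})$ for $p\ge4m$. With real matrices, the same holds for almost every kernel if $p\le 4m$, and for almost every kernel in a nonempty open set otherwise. Finite memory realizations need $2r\sqrt{mp}$ states at every ratio, up to the same error. Beyond ratio four, feedback therefore shortens the realization of large FIR layers, by a factor that approaches $\sqrt2$. For $p=m+1$, we determine the generic minimal dimension exactly.

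## 1. Introduction and main result

A 2-D convolutional layer maps an image $u$ with $c_\mathrm{in}$ channels to an image $y$ with $c_\mathrm{out}$ channels by

$$y[i_1,i_2]=\sum_{j_1=0}^{r_1}\sum_{j_2=0}^{r_2}K[j_1,j_2]\,u[i_1-j_1,i_2-j_2],\tag{1}$$

with a real kernel $K$, zero padding and $r_1,r_2\ge1$. We omit the bias, which needs no states. A Roesser realization of (1) is a system

$$\begin{bmatrix}x_1[i_1+1,i_2]\\x_2[i_1,i_2+1]\\y[i_1,i_2]\end{bmatrix}=\begin{bmatrix}A_{11}&A_{12}&B_1\\A_{21}&A_{22}&B_2\\C_1&C_2&D\end{bmatrix}\begin{bmatrix}x_1[i_1,i_2]\\x_2[i_1,i_2]\\u[i_1,i_2]\end{bmatrix}\tag{2}$$

with zero boundary states and the same input-output map. Its state dimension is $n=n_1+n_2$, where $n_i$ is the length of $x_i$.

Pauli et al. (2024a) gave a realization with $n=c_\mathrm{out}r_1+c_\mathrm{in}r_2$. They proved it minimal when $c_\mathrm{in}=c_\mathrm{out}$ and $K[r_1,r_2]$ is invertible, and they asked for minimal realizations for all channel sizes. Our first theorem answers this question to leading order for generic layers with large square kernels.

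Let $n_{\mathbb R}(K)$ and $n_{\mathbb C}(K)$ be the least state dimensions with real and with complex matrices. Let $n_\mathrm{fm}(K)$ be the least dimension of a real realization with *finite memory* (Definition 1), a class that contains all delay networks without loops. Then $n_{\mathbb C}\le n_{\mathbb R}\le n_\mathrm{fm}$. Put $m=\min(c_\mathrm{in},c_\mathrm{out})$, $p=\max(c_\mathrm{in},c_\mathrm{out})$ and

$$\nu=\min\Big\{2\sqrt{mp},\ m+\sqrt{m^2+2mp}\Big\}.$$

The first expression is the smaller one for $p<4m$, and the second for $p>4m$.

**Theorem 1.** *Let $r_1=r_2=r$.*

*(a) For almost every kernel,*
$$r\nu-8p\ \le\ n_{\mathbb C}(K)\ \le\ r\nu+p+10\,r\,(mp)^{1/6}.$$

*(b) For almost every kernel,*
$$2r\sqrt{mp}-2p\ \le\ n_\mathrm{fm}(K)\ \le\ 2r\sqrt{mp}+p+r/4.$$
*The lower bound also holds for complex finite memory realizations.*

*(c) If $p\le4m$, then $n_{\mathbb R}(K)$ obeys the bounds in (a) for almost every kernel. If $p>4m$, it obeys the lower bound for almost every kernel and the upper bound on a nonempty open set of kernels.*

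In particular, $n_{\mathbb C}(K)/(r\nu)\to1$ as $p\to\infty$ and $r\sqrt{m/p}\to\infty$. The state dimension thus scales with the geometric mean of the channel sizes, whereas that of the known realization scales with their arithmetic mean.

The theorem also shows that the nature of minimal realizations changes at ratio four. Fix $p/m>4$ and let $m$ and $r$ be large. Then, for almost every kernel, *no minimal complex realization has finite memory*. The same holds for real realizations of almost every kernel in an open set. Although (1) is a finite impulse response (FIR) filter, its smallest realizations contain feedback loops whose modes cancel in the output. This cannot happen in one dimension.

Our second theorem is exact and holds for all kernel sizes.

**Theorem 2.** *If $p=m+1$, then for almost every kernel*
$$n_{\mathbb C}(K)=n_{\mathbb R}(K)=n_\mathrm{fm}(K)=m(r_1+r_2)+\min(r_1,r_2).$$
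*Consequently, the dimension $r(m+p)$ is generically minimal for all square kernel sizes if and only if $p-m\le1$.*

Both theorems are proved in Section 4.

## 2. Related work and background

Gramlich et al. (2023) proposed to analyze convolutional networks as 2-D systems in the form of Roesser (1975). Such models underlie linear matrix inequalities (LMIs) for estimating Lipschitz constants (Pauli et al., 2024b) and for designing Lipschitz-bounded layers (Pauli et al., 2024c). The size of these LMIs grows with the state dimension.

Minimal realization of 2-D systems has been studied since Kung et al. (1977) and Eising (1978). Varoufakis et al. (1987) treated scalar FIR filters. The closest result to ours is the theorem of Pauli et al. (2024a) quoted above. Its Hankel rank argument uses only the leading kernel coefficient and gives the lower bound $m(r_1+r_2)$, which does not grow with $p$. Finite memory realizations appear in Valcher and Fornasini (1993). For 2-D convolutional codes, Abreu et al. (2026) still have to minimize realizations case by case.

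Square-root laws are familiar from polynomial evaluation (Paterson and Stockmeyer, 1973). Boralevi et al. (2017) obtained one, up to constant factors, for uniform determinantal representations. The division of delays between an input side and an output side in Section 4.1 follows their idea.

Our lower bound uses the classical correspondence between matrices of linear forms and sheaves (Beauville, 2000). Lemma 6 is an elementary version of dimension estimates for sheaves on nonreduced curves by Chaudouard and Laumon (2016) and Yuan (2023).

We contribute constructions with and without feedback, together with a lower bound that matches them to leading order and allows arbitrary pole-zero cancellations. Section 3 formulates the problem, Section 4 contains the proofs, Section 5 gives examples, and Section 6 concludes.

**Notation.** We write $w_1,w_2$ for the two unit delays and $\mathrm{col}$ for vertical stacking. "Almost every" refers to Lebesgue measure on real kernels. A vector bundle $\bigoplus\mathcal O(e_j)$ on $\mathbb P^1$ is *balanced* if the $e_j$ differ by at most one. For a sheaf $F$, we write $h^i(F)=\dim H^i(F)$.

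## 3. Problem statement

Put $G=\sum K[j_1,j_2]w_1^{j_1}w_2^{j_2}$ and $Z=\mathrm{diag}(w_1I_{n_1},w_2I_{n_2})$, and collect the blocks of (2) in matrices $A,B,C,D$.

**Definition 1.** The quadruple $(A,B,C,D)$ *realizes* $G$ if
$$G=CX+D,\qquad X=(I-ZA)^{-1}ZB.\tag{3}$$
It has *finite memory* if $\det(I-ZA)\equiv1$.

Transposition preserves $n_1$, $n_2$ and finite memory. We therefore assume $c_\mathrm{in}=m\le p=c_\mathrm{out}$. The rows of $G$ then lie in the space $\mathcal P$ of polynomial rows of length $m$ and bidegree at most $(r_1,r_2)$. We put
$$N=\dim\mathcal P=m(r_1+1)(r_2+1),$$
so that kernels form a space of dimension $pN$. The problem is to find the least $n$ in (3) for almost every $G$.

In a minimal realization, the rows of $\mathrm{col}(X,I_m)$ are linearly independent over the constants. Indeed, $X(0,0)=0$, so a dependence would express one state through the others, and that state could be eliminated.

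## 4. Proofs for Theorem 1 and Theorem 2

### 4.1 Realizations with finite memory

**Proposition 3.** *Let $t$ be an integer with $m\le t\le p$. Almost every kernel has a real finite memory realization with $n_1\le mpr_1/t+p$ and $n_2=tr_2$.*

*Proof.* For $t=m$ and $t=p$, use the realization of Pauli et al. (2024a), exchanging the axes if necessary. Let $m<t<p$. Write $G=\sum_jw_2^{r_2-j}G_j(w_1)$ and put $\tilde G=\sum_j\varepsilon^jG_j$, with coefficients in $\mathcal R=\mathbb R[\varepsilon]/(\varepsilon^{r_2+1})$. We will factor $\tilde G$ through $t$ channels.

We use a standard fact. If $\mathcal N$ is a balanced, globally generated bundle on $\mathbb P^1$ of rank less than $p$, then a generic map $\mathcal O^p\to\mathcal N$ is onto and has a balanced kernel $\mathcal M$. To see the second assertion, note that
$$\mathrm{Hom}(\mathcal O^p,\mathcal N)\to\mathrm{Hom}(\mathcal M,\mathcal N)\to\mathrm{Ext}^1(\mathcal M,\mathcal M)$$
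is onto, because $\mathrm{Ext}^1(\mathcal N,\mathcal N)=\mathrm{Ext}^1(\mathcal M,\mathcal O)=0$. The kernels thus form a versal family.

Now let $\mathcal N$ be balanced of rank $p-m$ and degree $mr_1$. Let $\mathcal N'$ be the sum of its $p-t$ summands of lowest degree, so that
$$e:=\deg\mathcal N'\le mr_1(p-t)/(p-m).$$
Consider the exact sequences
$$0\to\mathcal O(-r_1)^m\xrightarrow{G_0}\mathcal O^p\xrightarrow{\Pi}\mathcal N\to0.$$
By the fact above and its dual, the pairs $(G_0,\Pi)$ form an irreducible variety that dominates both the space of $G_0$ and the space of $\Pi$. For generic $\Pi$, the kernel $\mathcal M$ of $\mathcal O^p\to\mathcal N\to\mathcal N'$ is balanced. Hence, for almost every real $G_0$, this holds on a nonempty Zariski open subset of the linear space $\{\Pi:\Pi G_0=0\}$. Choose a real $\Pi$ in that subset.

Balanced bundles satisfy $H^1(\mathcal End)=0$, so their deformations over $\mathcal R$ are trivial. Thus $\Pi$ lifts to an isomorphism $\mathrm{coker}\,\tilde G\cong\mathcal N\otimes\mathcal R$, and $\tilde G$ factors through $\mathcal M\otimes\mathcal R$. The summands of $\mathcal M$ have degree $-k$ or $-k+1$, where $k=\lceil e/t\rceil\le r_1$. Therefore
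$$\tilde G=\Big(\sum_i\varepsilon^iE_i\Big)\Big(\sum_j\varepsilon^jF_j\Big),$$
where $E_i(w_1)$ is $p\times t$ of degree at most $k$, and $F_j(w_1)$ is $t\times m$ of degree at most $r_1-k+1$.

Comparing coefficients gives
$$\xi_0=F_0u,\qquad \xi_j=w_2\xi_{j-1}+F_ju,\qquad y=\sum_{i=0}^{r_2}E_i\xi_{r_2-i}.$$
A shift register with $m(r_1-k+1)$ states supplies all $F_ju$. The recursion for $\xi_j$ uses $tr_2$ states. Horner's scheme in $w_1$ supplies $y$ with $pk$ states. This network has no loops, and
$$n_1=mr_1+m+(p-m)k\le mpr_1/t+p.\qquad\square$$

### 4.2 Realizations with feedback

We will perturb a network that computes a separable filter twice, once in each order of the axes. Its components are 1-D filters.

Let $\mathbf e=\mathrm{col}(I_\mu,wI_\mu,\dots,w^{r-1}I_\mu)$, and let $(A_*,B_*)$ be the shift register defined by $\mathbf e=A_*w\mathbf e+B_*$.

**Lemma 4.** *For $k\ge\mu$, there is $C_*\in\mathbb R^{k\times\mu r}$ such that the equations*
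$$A_*\Lambda=\Lambda A_*+MC_*,\qquad C_*\Lambda=0,\qquad C_*M=0\tag{4}$$
*force $\Lambda=0$ and $M=0$.*

*Proof.* If $k\ge\mu r$, take $C_*$ injective. Otherwise, start with an observable pair with $\mu r$ states whose $k$ observability indices $\ell_j\ge1$ differ by at most one.

By Rosenbrock's structure theorem (Rosenbrock, 1970; Kailath, 1980), output injection can assign any divisibility chain of monic invariant polynomials whose degrees majorize these indices. The list $(r,\dots,r,0,\dots,0)$ with $\mu$ nonzero entries does so. We may therefore assign $\mu$ nilpotent Jordan blocks of size $r$. After a similarity, we obtain a pair $(A_*,C_*)$ with indices $\ell_j$ and with $C_*$ of full row rank.

The observer canonical form provides vectors $v_j$ such that the $A_*^iv_j$, $0\le i<\ell_j$, form a basis, and $C_*A_*^iv_j=0$ for $i<\ell_j-1$. By (4), $A_*^i\Lambda v_j=\Lambda A_*^iv_j$ for $i<\ell_j$. Applying (4) once more gives $C_*A_*^i\Lambda v_j=0$ for all $i\le\ell_j$. All indices are at most $\ell_j+1$, so $\Lambda v_j=0$. Thus $\Lambda=0$. Then $MC_*=0$, and so $M=0$. $\square$

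**Proposition 5.** *Let $k_i\ge m_i\ge1$ be integers, $m=m_1m_2$ and $p=2k_1k_2+k_1m_2+k_2m_1$. All kernels in a nonempty open set have a real realization with*
$$n_1=(m_2+k_2)m_1r_1,\qquad n_2=(m_1+k_1)m_2r_2.$$
*Almost every kernel has a complex realization of this size.*

*Proof.* Apply Lemma 4 with $(\mu,k,r)=(m_i,k_i,r_i)$ to obtain filters $\phi_i=C_{*i}w_i\mathbf e_i$ for $i=1,2$. Put
$$G^0=\mathrm{col}(\phi_1\otimes I_{m_2},\ I_{m_1}\otimes\phi_2,\ \phi_1\otimes\phi_2,\ \phi_1\otimes\phi_2).$$

For each row $g$ of $\mathrm{col}(I_{m_2},\phi_2)$, use one copy of filter 1 with input $I_{m_1}\otimes g$. These copies produce the first and third blocks of $G^0$. For each row $g$ of $\mathrm{col}(I_{m_1},\phi_1)$, use one copy of filter 2 with input $g\otimes I_{m_2}$. These produce the second and fourth blocks. The numbers of states are as stated. Every output belongs to exactly one copy, and every input of a copy is a row of $I_m$ or of $G^0$.

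The network equations therefore read $\Psi=0$ at $G=G^0$, where
$$\Psi=\mathrm{col}(AZY+B+B'G-Y,\ \ CZY+D-G)\in\mathcal P^{n+p}.$$
Here $B'$ is a fixed routing matrix, and $A$ and $C$ are block diagonal with respect to the copies. The blocks of $Y$ are $\mathbf e_1\otimes g$ and $g\otimes\mathbf e_2$.

Now let $A,B,C,D$ vary freely, and let $Y$ vary over polynomial matrices for which the rows of $ZY$ lie in $\mathcal P$. Any zero of $\Psi$ gives a realization $(A+B'C,B+B'D,C,D)$ of $G$. By the implicit function theorem, it suffices to show that the derivative of $\Psi$ in $(A,B,C,D,Y)$ is onto at our network.

A functional annihilating its image consists of functionals $\lambda_j$ on $\mathcal P$ for the state equations and $\lambda_j'$ for the output equations. Varying $A,B,C,D$ shows that all of them vanish on the rows of $\mathrm{col}(ZY,I_m)$. Because of the copies of filter 2, these rows span a space containing the rows of
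$$\mathrm{col}(I_{m_1},\phi_1)\otimes g'\tag{5}$$
for every polynomial row $g'(w_2)$ of length $m_2$ and degree at most $r_2$.

Fix such a $g'$ and a copy of filter 1. Apply the functionals of this copy row by row to $w_1\mathbf e_1\otimes g'$. Let the results be the columns of $\Lambda$ for the $\lambda_j$, and of $M$ for the $\lambda'_j$. Vanishing on (5) gives $C_{*1}\Lambda=0$ and $C_{*1}M=0$. It also shows that the $\lambda_j$ applied to $\mathbf e_1\otimes g'$ are the columns of $A_{*1}\Lambda$.

Varying a row of $Y$ in this copy by the rows of $\mathbf e_1\otimes g'$ now gives
$$\Lambda A_{*1}-A_{*1}\Lambda+MC_{*1}=0.$$
By Lemma 4, $\Lambda=0$ and $M=0$. Since $g'$ was arbitrary, the functionals of this copy vanish on $\mathcal P$. Copies of filter 2 are treated symmetrically, so the derivative is onto.

Finally, the complex kernels with a realization of this size form a constructible set. It contains a real open set, so its complement lies in a proper subvariety. $\square$

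### 4.3 Counting sheaves

For the lower bound, we work over $\mathbb C$ on $\mathbb P^1\times\mathbb P^1$, whose canonical bundle is $\mathcal O(-2,-2)$.

A coherent sheaf is called *pure* if it is supported on a curve and has no nonzero subsheaf with finite support. Its *class* $[F]\in\mathbb N_0^2$ is the bidegree of its support, counted with multiplicities. For $\gamma=(a,b)$, put
$$|\gamma|=a+b,\qquad q(\gamma)=ab,\qquad \gamma\cdot(a',b')=ab'+a'b.$$
Curves of class at most $\gamma$, componentwise, depend on at most $q(\gamma)+|\gamma|$ parameters.

Dimensions of families are taken in the sense of algebraic stacks (Laumon and Moret-Bailly, 2000): we count parameters and subtract the dimension of the group identifying isomorphic objects. Countable unions are allowed. Besides the fiber dimension theorem, we use two rules.

- **(D1)** Extensions of a given $F_2$ by a given $F_1$ contribute $\dim\mathrm{Ext}^1(F_2,F_1)-\dim\mathrm{Hom}(F_2,F_1)$. For pure sheaves with no common support component, this equals $[F_1]\cdot[F_2]$, by Riemann–Roch and Serre duality.
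- **(D2)** Suppose the objects of a family have no nontrivial automorphisms and each determines a kernel $K$ algebraically. If the family has dimension less than $pN$, these kernels lie in countably many proper subvarieties. The real ones therefore form a null set.

**Lemma 6.** *The pure sheaves of class $\gamma=(a,b)$ supported in a fixed curve form a family of dimension at most $q(\gamma)$.*

*Proof.* Let $\pi$ be the second projection. First suppose that no support component of $F$ is a fiber of $\pi$. Choose the coordinate $w_1$ so that $w_1=\infty$ is not a component; countably many choices cover all cases.

The sheaves $\mathcal V_0=\pi_*F(-1,0)$ and $\mathcal V_1=\pi_*F$ are bundles of rank $a$ whose degrees differ by $b$. By the relative Beilinson resolution, $F$ is the cokernel of a pencil
$$w_1\theta_0-\theta_1,\qquad\theta_i\in\mathrm{Hom}(\mathcal V_0,\mathcal V_1),\qquad\det\theta_0\not\equiv0.$$
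Conversely, every such pencil defines a pure sheaf of class $\gamma$, from which it is recovered by $\pi_*$. For each of the countably many pairs of bundles, we are thus counting pencils modulo $\mathrm{Aut}\,\mathcal V_0\times\mathrm{Aut}\,\mathcal V_1$.

If $b=0$, then $\theta_0$ is an isomorphism and this count is zero. So *all* pure sheaves of class $(a,0)$ form a family of dimension at most zero, and likewise for $(0,b)$. By (D1), the pure sheaves of class $(a,b)$ supported on arbitrary unions of lines from the two rulings form a family of dimension at most $ab$.

For general $b$, the fixed curve leaves finitely many possibilities for the characteristic polynomial of $\theta_0^{-1}\theta_1$. For fixed $\theta_0$, its coefficients are homogeneous polynomials in $\theta_1$. Every common level set of homogeneous polynomials has dimension at most that of their zero set. On that zero set, the pencil has determinant $w_1^a\det\theta_0$, so its cokernel is supported on lines. The bound $ab$ follows.

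Finally, split off the largest subsheaf supported on fibers of $\pi$, say of class $(0,b')$. Rule (D1) gives the bound $a(b-b')+0+ab'=ab$. $\square$

### 4.4 The lower bound

**Proposition 7.** *Let $p>m$. For almost every kernel, the following hold for complex realizations, with $a=n_1-mr_1$ and $b=n_2-mr_2$.*

*(i) Every realization has $a,b\ge0$, and $a\ge r_1$ or $b\ge r_2$.*

*(ii) Every finite memory realization satisfies*
$$n_1n_2+pn\ge mpr_1r_2+m(p-m)(r_1+r_2).$$

*(iii) Every minimal realization satisfies at least one of*
$$n_1n_2+2pn\ge mpr_1r_2,\tag{6}$$
$$2n_1n_2-m(n_1r_2+n_2r_1)+4pn\ge mpr_1r_2.\tag{7}$$

The leading part of (7) equals $n_1n_2+ab-m^2r_1r_2$. Informally, hidden modes supply $ab$ additional parameters at a price of $m^2r_1r_2$. For $r_1=r_2$ and $n_1=n_2$, the two balance at $p=4m$.

*Proof.* Put $\gamma=(a,b)$, $\delta=(mr_1,mr_2)$ and
$$f(\gamma')=q(\gamma')+\delta\cdot\gamma'$$
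for any class $\gamma'$. Thus $f(\gamma)=n_1n_2-m^2r_1r_2$.

**Step 1: Generic assumptions.** Let $L$ be the union of the lines $w_1=\infty$ and $w_2=\infty$. Let $Q=\mathcal O(r_1,r_2)^m$, regarded as a sheaf of rational rows with poles on $L$, so that $H^0(Q)=\mathcal P$. Split $G=\mathrm{col}(G',G'')$ with $G'$ square. Outside a null set, the following hold.

- **(G1)** The rows of $I_m$ and $G$ generate $Q$.
- **(G2)** The sections $\det(G'+\kappa I)$ of $\mathcal O(\delta)$, $\kappa\in\mathbb Z$, define distinct smooth irreducible curves.

For (G1), the rows of $I_m$ generate off $L$, and $p>m$ generic sections generate along the curve $L$. For (G2), smoothness follows from Bertini's theorem, since corank two has codimension four. Connectedness follows from ampleness, and distinctness is clearly generic.

**Step 2: The sheaf of a realization.** The rows of $[\,I-ZA,\ -ZB\,]$ define an exact sequence
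$$0\to\mathcal O(-1,0)^{n_1}\oplus\mathcal O(0,-1)^{n_2}\to\mathcal O^{n+m}\to U\to0.$$
It gives
$$H^i(U(-1,-1))=0\ \text{ for all }i,\qquad H^1(U)=0,\qquad h^0(U)=n+m.\tag{8}$$
It also shows that $U$ is globally generated and that its torsion subsheaf $T$ is pure.

Multiplication by $\mathrm{col}(X,I_m)$ identifies $U/T$ with a sheaf of rational rows. The sections $[0,I_m]$ and $[C,D]$ of $U$ map to the rows of $I_m$ and $G$. By (G1), $Q\subset U/T$. The quotient $H=(U/T)/Q$ is pure, because $Q$ is locally free and $U/T$ is torsion free. Both $T$ and $H$ are supported in $L\cup\{\det(I-ZA)=0\}$.

Put $\tau=[T]$ and $\eta=[H]$. First Chern classes give $\gamma=\tau+\eta$, so $a,b\ge0$.

By (8), the connecting map $\partial:H^0(Q(-1,-1))\to H^1(T(-1,-1))$ is injective. The sheaf $T$ is annihilated by a nonzero section $g$ of $\mathcal O(\tau)$. If $\tau\le(r_1-1,r_2-1)$, some nonzero section of $Q(-1,-1)$ is divisible by $g$, and $\partial$ annihilates it. This contradiction proves (i).

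Let $\Delta=L\cup\mathrm{supp}\,H$. Let $T_1\subset T$ be the largest subsheaf with no support component in $\Delta$, and put $\tau_1=[T_1]$ and $\gamma'=\gamma-\tau_1$. Then $T/T_1$ is pure and supported on $\Delta$.

By (G2), we can choose $\kappa$ such that the curve $\Gamma=\{\det P=0\}$, where $P=G'+\kappa I$, is not a support component of $T$ or $H$. The sheaf $\mathcal L=\mathrm{coker}(P:\mathcal O^m\to Q)$ is a line bundle on $\Gamma$, and $H^0(\mathcal L)$ is $\mathcal P$ modulo the rows of $P$. The realization provides a lift $\iota:\mathcal O^m\to U$ of $P$.

We now count the kernels in three ways. In each count, all integer invariants, including $\kappa$, are fixed. There are only countably many choices for them. By (D2), outside a null set of kernels, each count must be at least $pN$.

**Step 3: First count.** Let $U_c\subset U$ be generated by the $m+p$ sections above. By (G1), there is an exact sequence
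$$0\to T_c\to F_c=U_c/\iota(\mathcal O^m)\to\mathcal L\to0,\qquad T_c\subset T.$$
The sheaf $F_c$ is generated by the $p$ sections corresponding to $I_m$ and $G''$. Moreover, $h^0(F_c)\le h^0(U/\iota(\mathcal O^m))=n$. The following data determine $G$.

| Datum | Dimension at most |
|---|---|
| $P$ | $mN$ |
| $\Delta$ and $\mathrm{supp}\,T_1$ | $q(\eta)+q(\tau_1)+n$ |
| $T_c$ (Lemma 6) | $q(\tau)$ |
| the extension $F_c$ | $\delta\cdot\tau$ |
| the $p$ sections | $pn$ |
| $G''$, given its rows in $H^0(\mathcal L)$ | $(p-m)m$ |

There are no nontrivial automorphisms, since the sections generate $F_c$. Hence
$$(p-m)(N-m)\le f(\tau)+q(\tau_1)+q(\eta)+(p+1)n.\tag{9}$$
For a finite memory realization, $\Delta=L$ and $T_1=0$, so the second row of the table disappears. Then $(p-m)(N-m)\le f(\gamma)+pn$, which is (ii).

**Step 4: An auxiliary count.** Fix $\Delta$. A *model* is a sheaf $U'$ of rank $m$ with pure torsion $T'$, together with an injection $Q\to U'/T'$ with cokernel $H'$, such that

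- $T'$ and $H'$ are supported on $\Delta$, with $[T']+[H']\le\gamma'$;
- $H^1(U'(-1,-1))=0$.

By (8), $U/T_1$ is a model. Call $P\in\mathcal P^m$ *admissible* if $\det P$ defines a smooth irreducible curve $\Gamma\not\subset\Delta$. This is an open condition.

*Claim.* For fixed admissible $P$, the pairs $(U',\iota)$, where $U'$ is a model and $\iota:\mathcal O^m\to U'$ lifts $P$, form a family of dimension at most $f(\gamma')+mn$.

The sheaf $F'=U'/\iota(\mathcal O^m)$ has a filtration with factors $T'$, $\mathcal L$ and $H'$, so it is pure. Let $\Theta$ be its largest subsheaf supported on $\Delta$. Then $[\Theta]\le\gamma'$. The quotient $F'/\Theta$ is a line bundle on $\Gamma$ that agrees with $\mathcal L$ outside the finite set $\Gamma\cap\Delta$, and there are only countably many such line bundles. By Lemma 6 and (D1), the sheaves $F'$ contribute at most $f(\gamma')$.

The pair $(U',\iota)$ is an extension of $F'$ by $\mathcal O^m$, and $P$ then determines the injection of $Q$. By Serre duality, these extensions contribute $m\,h^1(F'(-2,-2))$. We have $H^1(F'(-1,-1))=0$. Restriction to a general curve of class $(1,1)$ therefore gives $h^1(F'(-2,-2))\le|[F']|\le n$. This proves the claim.

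For a model $U'$, let $V(U')\subset\mathcal P$ be the space of sections of $Q$ that lift to $U'$. Define $v$ by
$$\dim V(U/T_1)=m+v.$$
This space contains the rows of $I_m$ and $G$.

**Step 5: Second count.** Assume that the realization is minimal. By Section 3, $H^0(T)=0$. Since $U$ is globally generated, $\mathrm{Hom}(U,T)=0$.

Fix $\Delta$ and $h=h^0(T/T_1)$. Consider the models with $\dim V(U')=m+v$ and $h^0(T')=h$ to which some admissible $P$ lifts. Letting $P$ vary in the claim, the pairs $(U',\iota)$ form a family of dimension at most $mN+f(\gamma')+mn$. For each $U'$, the possible $\iota$ form a nonempty open subset of a vector space of dimension $m(m+v+h)$. We may therefore forget $\iota$ and subtract this number.

A lift $\iota_0$ of $I_m$ then adds $mh$ parameters. So the relevant pairs $(U',\iota_0)$ form a family of dimension at most
$$m(N-m-v)+f(\gamma')+mn.$$

For $U'=U/T_1$, the sheaf $F_0=U'/\iota_0(\mathcal O^m)$ is pure of class $\gamma'+\delta$ and is supported on $\Delta$. The sheaf $U/\iota_0(\mathcal O^m)$ is an extension of $F_0$ by $T_1$, and $U$ is recovered as the fiber product of this extension with $U'$ over $F_0$. The remaining data that determine $G$ are as follows.

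| Datum | Dimension at most |
|---|---|
| $\Delta$ and $\mathrm{supp}\,T_1$ | $q(\eta)+q(\tau_1)+n$ |
| $T_1$ | $q(\tau_1)$ |
| the extension of $F_0$ by $T_1$ | $\tau_1\cdot(\gamma'+\delta)$ |
| $p$ sections of $U$ | $p(n+m)$ |

An automorphism of all these data induces the identity on $U/T$. It is therefore trivial, because $\mathrm{Hom}(U,T)=0$. Using $f(\gamma')+q(\tau_1)+\tau_1\cdot(\gamma'+\delta)=f(\gamma)$, we obtain
$$(p-m)(N-m)+mv\le f(\gamma)+q(\tau_1)+q(\eta)+(m+p+1)n.\tag{10}$$

**Step 6: Third count.** Let $U'=U/T_1$ and $T'=T/T_1$. Let $T^+\subset T'$ be the largest subsheaf with $H^1(T^+)=0$. It exists because, for sheaves supported on curves, vanishing of $H^1$ passes to quotients and extensions. The quotient $T'/T^+$ has no nonzero subsheaf with vanishing $H^1$, and in particular it is pure. Thus $U''=U'/T^+$ is a model, and $V(U'')=V(U')$.

An automorphism of $(U'',\iota)$ differs from the identity by a map $U''/\iota(\mathcal O^m)\to T'/T^+$. Its image is a quotient of $U/\iota(\mathcal O^m)$, which is supported on a curve and has vanishing $H^1$ by (8). So the image is zero.

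We can therefore count $P$, $\Delta$, $(U'',\iota)$ and the $p-m$ rows of $G''$ in $V(U'')$. This gives
$$(p-m)(N-m-v)\le f(\gamma')+q(\eta)+(m+1)n.\tag{11}$$

**Step 7: Combining the counts.** Suppose that (6) fails, so that
$$d:=mpr_1r_2-n_1n_2-2pn>0.$$
Write $\tau_1=(a_1,b_1)$ and $\eta=(a_2,b_2)$. Then $a_1+a_2\le a$ and $b_1+b_2\le b$. Since $N-m\ge mr_1r_2$ and $m+1\le p$, inequalities (9)–(11) imply
$$a_1b_1>a_2(b_1+mr_2)+b_2(a_1+mr_1),\tag{12}$$
$$d+mv\le a_1b_1+a_2b_2,\tag{13}$$
$$d+a_1n_2+b_1n_1-a_1b_1-a_2b_2\le(p-m)v.\tag{14}$$
For (12), we used $f(\gamma)-f(\tau)\ge q(\eta)+\eta\cdot(\tau_1+\delta)$.

Define $\Phi(s,t)=pst-m(sn_2+tn_1)$. Eliminating $v$ from (13) and (14) gives
$$0<pd\le\Phi(a_1,b_1)+pa_2b_2.\tag{15}$$
We show that the right-hand side is at most $\Phi(a,b)$. By (12), $a_1,b_1>0$, so we may put
$$\alpha=\frac{a_2}{a_1},\qquad\beta=\frac{b_2}{b_1},\qquad\mu_1=\frac{mn_1}{pa_1},\qquad\mu_2=\frac{mn_2}{pb_1}.$$
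Inequality (15) yields $\mu_1+\mu_2<1+\alpha\beta$. Direct expansion gives
$$\Phi(a,b)-\Phi(a_1,b_1)=(a-a_1)(pb_1-mn_2)+(b-b_1)(pa-mn_1).\tag{16}$$

*Case $\mu_1,\mu_2\le1$.* The first term in (16) is nonnegative. The second is at least $p(b-b_1)(a-a_1)\ge pa_2b_2$.

*Case $\mu_1>1$.* The case $\mu_2>1$ is symmetric. From $d>0$ and $n_2\ge mr_2$ we get $n_1<pr_1$. Hence $a_1<mn_1/p<mr_1$. By (12), $\alpha+\beta(1+mr_1/a_1)<1$. It follows that $\beta<1/2$ and
$$\frac mp\le\mu_2<\alpha\beta<\frac{a_1}{4mr_1}<\frac{n_1}{4pr_1}<\frac14.$$
In particular, $n_1>4mr_1$ and $p>4m$. Then $a>3n_1/4$ and $pa>mn_1$, so the second term in (16) is nonnegative. The first is at least $pa_2b_1(1-\mu_2)\ge pa_2b_2$.

In both cases,
$$0<pd\le\Phi(a,b)=(p-2m)ab-m\,\delta\cdot\gamma,$$
which forces $p>2m$. Substituting the definition of $d$ gives
$$(p-m)\big(mpr_1r_2-2ab-\delta\cdot\gamma\big)\le2p^2n.$$
Since $p/(p-m)<2$ and $2ab+\delta\cdot\gamma=2n_1n_2-m(n_1r_2+n_2r_1)$, this implies (7). $\square$

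### 4.5 Completion of the proofs

*Proof of Theorem 1.* For $p=m$, all three dimensions equal $2mr$ almost everywhere by Pauli et al. (2024a), whose rank argument also applies over $\mathbb C$. Let $p>m$.

For the lower bounds, we use $n_1n_2\le n^2/4$. Proposition 7(ii) gives $n\ge2r\sqrt{mp}-2p$, and (6) gives $n\ge2r\sqrt{mp}-4p$. If (7) holds, then $n'=n+8p$ satisfies $n'(n'/2-mr)\ge mpr^2$. Hence $n'\ge r(m+\sqrt{m^2+2mp})$. This proves all the lower bounds.

Next, take the integer $t$ nearest to $\sqrt{mp}$ in Proposition 3. Since
$$t+mp/t=2\sqrt{mp}+(t-\sqrt{mp})^2/t\le2\sqrt{mp}+1/4,$$
we obtain (b), and with it the remaining upper bounds for $p\le4m$.

For $p>4m$, define $\alpha>1$ by $(2\alpha+1)^2=1+2p/m$, so that $\nu=2m(1+\alpha)$. Put $s=(m/\alpha^2)^{1/3}$ and choose
$$m_1=\lceil s\rceil,\qquad m_2=\lceil m/m_1\rceil,\qquad k_1=\lfloor\alpha m_1\rfloor,\qquad k_2=\lceil\beta m_2\rceil.$$
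Here $\alpha_1=k_1/m_1\ge1$, and $\beta\ge\alpha$ is defined by $(2\alpha_1+1)(2\beta+1)=(2\alpha+1)^2$.

Proposition 5 applies with $m'=m_1m_2$ inputs and at least $m'p/m$ outputs, where $m\le m'\le m+s\le2m$. Deleting surplus inputs and outputs preserves both of its conclusions. Moreover,
$$\alpha_1+\beta=2\alpha+\frac{2(\alpha-\alpha_1)^2}{2\alpha_1+1}\le2\alpha+\frac2{s^2\alpha}.$$
Consequently,
$$\frac nr\le m'(2+\alpha_1+\beta)+m_1\le\nu+4\alpha s+\frac{4m}{s^2\alpha}+s+1\le\nu+10(m\alpha)^{1/3}.$$
As $m\alpha\le\sqrt{mp}$, this completes (a) and (c). $\square$

*Proof of Theorem 2.* Proposition 7(i) gives $n\ge m(r_1+r_2)+\min(r_1,r_2)$. For $p=m+1$, the realization of Pauli et al. (2024a) attains this bound for one of the two orders of the axes.

If $p\ge m+2$ and $r_1=r_2=r$, Proposition 3 with $t=m+1$ saves at least $r(p-m-1)/(m+1)-p$ states compared with $r(m+p)$. This is positive for large $r$. $\square$

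## 5. General convolutions and examples

### 5.1 Layers that need feedback

**Example 1 (One input, twelve outputs).** Let $r_1=r_2=r$ be even. In Proposition 5, take $m_1=m_2=1$, $k_1=k_2=2$ and $\phi_i=\mathrm{col}(w_i^{r/2},w_i^r)$. Both observability indices equal $r/2$.

The outputs of $G^0$ are the eight nonconstant monomials $w_1^{ir/2}w_2^{jr/2}$ with $i,j\in\{0,1,2\}$. The four with $i,j\ge1$ appear twice. The network is a grid of three horizontal and three vertical delay lines, with $6r$ states in total. Every nearby kernel, with all $12(r+1)^2$ coefficients perturbed freely, still has a real realization with $6r$ states. Finite memory generically requires at least $2\sqrt{12}\,r-24\approx6.93r-24$ states.

**Example 2 ($31\times31$ kernel).** Let $r=30$ and $p=12m$.

- The realization of Pauli et al. (2024a) has $390m$ states.
- By Proposition 7(ii), every finite memory realization of almost every kernel has more than $191m$ states.
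- Proposition 5 with $(m_1,m_2,k_1,k_2)=(m,1,2m,2)$ gives $180m$ states. The matrices are complex for almost every kernel and real on an open set.

**Remark 8.** Feedback need not make these realizations unstable. The network for $G^0$ has no loops, so its state matrix is strictly triangular after a permutation. It therefore satisfies $A^\top SA\prec S$ for some diagonal $S\succ0$. This inequality persists for the real realizations of nearby kernels.

### 5.2 Strided convolutions

Consider stride $s$ in both directions and a kernel of size $s(r+1)\times s(r+1)$. Collect the pixels $u[si_1-j_1,si_2-j_2]$, $0\le j_1,j_2<s$, in one input vector. The layer becomes an arbitrary convolution (1) with $r_1=r_2=r$ and $s^2c_\mathrm{in}$ input channels. Theorem 1 therefore applies to the reshaped layer. For $c_\mathrm{in}=c_\mathrm{out}$, stride two lies exactly at the threshold, and larger strides lie beyond it.

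## 6. Conclusion

We determined the minimal Roesser dimension of generic convolutional layers with large square kernels to leading order, at every channel ratio over $\mathbb C$ and up to ratio four over $\mathbb R$. Up to that ratio, networks without loops are asymptotically optimal. Beyond it, hidden modes save a factor approaching $\sqrt2$.

Two questions remain open. For $p>4m$, we obtain real realizations of the asymptotically optimal size only on an open set of kernels, and we do not know whether almost every kernel has one. In addition, the error terms in Theorem 1 are too large to settle small kernels, apart from the channel sizes covered by Theorem 2.
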